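# Distributed Tracking Over Loopy Graphs: Which Systems Admit Near-Optimal Linear Filters With Short Messages

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines which linear Gaussian systems can be tracked near-optimally, on every undirected network, by linear distributed algorithms with short real-valued messages. Each node is compared with the Kalman filter that uses every measurement that could have reached that node. The system is assumed reachable from its process noise, and the algorithm may be designed off-line from knowledge of the network. We prove a dichotomy. If the state matrix is Lyapunov stable and the process noise has full rank, then $4p^2$ numbers per message, where $p$ is the state dimension, keep every error covariance within a network-independent factor of the optimum at all times. For every other system, including some asymptotically stable ones, there are $n$-node networks of maximum degree three, with suitably chosen sensors, on which every linear algorithm with at most $n^c$ numbers per message loses a factor $n^c$ at some node. Here $c>0$ is a small absolute constant.**

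***Index Terms*—Average consensus, distributed algorithms, distributed estimation, Kalman filtering, lower bounds.**

## I. Introduction

A MAJOR use of average consensus is to suppress measurement noise in sensor networks. On an acyclic graph, this can be done as fast as information travels. After $k$ iterations of the algorithm of Xie *et al.* [1], each node holds the exact weighted average of the input data within $k$ hops, although a message carries only one weight and one estimate. With inverse noise variances as weights, this *regional average* is the best linear unbiased estimate available to the node. The algorithm is a form of consensus propagation [2], whose optimality on trees is also discussed in [3]. On a loopy graph the property is lost, because the same data arrive along several paths. The spanning tree used in [1] recovers the global average, but it can put neighboring nodes far apart.

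This loss matters most when the input data are measurements of a moving state, since delayed data are then worth less. Many distributed Kalman filters address this setting. They use consensus or diffusion steps [4]–[6], fusion of information pairs [7], optimized gains and correlation models [8]–[10], or decoupled local filters [11]. Limits on the instability that a particular filter structure can tolerate appear in [12], and optimal filtering of measurements relayed over several hops is studied in [13]. These works establish stability, optimize within a given structure, or analyze a given network. They leave open whether short messages can stay within a fixed factor of unlimited messages on all networks.

In this paper, we answer this question for linear algorithms and for all linear Gaussian systems that are reachable from their process noise. *The answer is yes if and only if the state matrix is Lyapunov stable and the process noise has full rank.* Under this condition, an off-line design replaces the spanning tree by at most $p$ families of trees, on which regional averages are computed. The resulting filter has the per-node complexities required in [1], allows arbitrary heterogeneous sensors, and is optimal up to a constant in every direction of the state space.

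When the condition fails, some networks force a polynomial loss even with polynomially long messages. This happens for the constant-velocity model of target tracking, and even for a system with $A^2=0$. Loops force short messages to delay some information, and a node's own sensor can make the cost of that delay exponential.

Several known tools are used. The regions are chosen by the greedy rule of the Vitali covering lemma, as are the density nets of [14]. Estimates are fused by covariance intersection [15]. The lower bound adapts the reweighting lemma of [16], and uses set designs [17] in a network built from an incidence structure, as is done for sum-networks [18]. That nonminimum-phase zeros limit filtering accuracy is classical [19].

Section II states the problem and the main theorem. Section III removes the loops. Section IV gives the tracking algorithm and its analysis. Section V proves the impossibility result. Section VI contains examples, and Section VII concludes.

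## II. Problem Description

Let $\mathcal G=\{\mathcal V,\mathcal E\}$ be a connected undirected graph with $n\ge2$ nodes. Write $\mathcal N_i$ for the neighbors of node $i$, $d(i,j)$ for the hop distance, and $\mathcal B(i,r)=\{j:d(i,j)\le r\}$. The state $x(t)\in\mathbb R^p$ and the input data obey
$$x(t+1)=Ax(t)+\xi(t),\qquad y_i(t)=H_ix(t)+v_i(t).\tag{1}$$
The vectors $x(0),\xi(t),v_i(t)$ are independent, zero-mean and Gaussian, with covariances $P_0\succ0$, $Q\succeq0$ and $R_i\succ0$. We assume throughout that $(A,Q)$ is *reachable*, i.e., $[Q,AQ,\dots,A^{p-1}Q]$ has rank $p$.

A *network* is a graph together with its sensors $(H_i,R_i)$, where $H_i=0$ is allowed. Define
$$W_i=H_i^TR_i^{-1}H_i,\qquad z_i(t)=H_i^TR_i^{-1}y_i(t).$$
Thus $z_i(t)$ equals $W_ix(t)$ plus noise of covariance $W_i$. Since $z_i$ is a sufficient statistic, we may assume $\dim y_i\le p$.

In iteration $t=0,1,\dots$, node $i$ obtains $y_i(t)$ and the messages sent to it in iteration $t-1$. It then outputs an estimate $\hat x_i(t)$ and sends one message to each neighbor. In a *linear algorithm with message size $B$*, each message has at most $B$ real entries, and messages and outputs are linear in what the node has measured and received. The coefficients are deterministic and may depend on time and on the whole network. Following [1], we say that the algorithm has *local complexity* if node $i$ stores $O(|\mathcal N_i|)$ numbers and performs $O(|\mathcal N_i|)$ operations per iteration.

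Let $P_i(t)$ be the covariance of $x(t)-\hat x_i(t)$, and let
$$P_i^\star(t)=\operatorname{Cov}\big(x(t)\mid y_j(s):\ j\in\mathcal V,\ 0\le s\le t-d(i,j)\big).\tag{2}$$
Only the data in (2) can influence $\hat x_i(t)$, so $P_i(t)\succeq P_i^\star(t)$. Flooding with unlimited messages attains equality. Recall that $A$ is *Lyapunov stable* if $\sup_k\|A^k\|<\infty$.

*Theorem 1:* Let $(A,Q)$ be reachable and $P_0\succ0$.

(a) Suppose that $A$ is Lyapunov stable and $Q\succ0$. There is a constant $C$, depending only on $(A,Q,P_0)$, such that every network has a linear algorithm with message size $4p^2$ and local complexity for which
$$P_i(t)\preceq C\,P_i^\star(t)\qquad\forall\, i\in\mathcal V,\ t\ge0.$$

(b) Otherwise, there are arbitrarily large networks of maximum degree three with the following property, where $c=1/3000$. For every linear algorithm with message size at most $n^c$ and every $t\ge n$, some node $i$ has
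$$\operatorname{tr}P_i(t)\ge n^c\operatorname{tr}P_i^\star(t).$$
This holds without any limit on computation or storage.

Below, $C$ denotes constants that depend only on $(A,Q,P_0)$ and may change from line to line. The symbols $|\cdot|$, $^*$ and $^+$ denote the Euclidean norm, the conjugate transpose and the pseudoinverse.

Both parts use the following bound. A *perturbation* consists of possibly complex vectors $\delta x(s)$ and $\delta v_j(s)$, $0\le s\le t$, such that $\delta\xi(s)=\delta x(s+1)-A\delta x(s)$ lies in the range of $Q$. It changes $y_j(s)$ by $H_j\delta x(s)+\delta v_j(s)$. Its *energy* is
$$\mathcal J=\delta x(0)^*P_0^{-1}\delta x(0)+\sum_{s<t}\delta\xi(s)^*Q^+\delta\xi(s)+\sum_{j,s}\delta v_j(s)^*R_j^{-1}\delta v_j(s).$$
The first two terms form the *process energy*.

*Lemma 1:* If a perturbation does not change the output of a linear estimator of $x(t)$ with error covariance $P$, then $\delta x(t)\delta x(t)^*\preceq\mathcal JP$.

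*Proof:* Write $x(0)$ and all the noises in terms of a standard Gaussian vector $\nu$. The error is $L\nu$ for a real matrix $L$, and $P=LL^T$. The perturbation corresponds to a vector $\delta\nu$ with $|\delta\nu|^2=\mathcal J$ and $L\delta\nu=\delta x(t)$. Now use $\delta\nu\,\delta\nu^*\preceq\mathcal JI$. ■

## III. Algorithm for Loop Removal

In this section and the next, $A$ is Lyapunov stable and $Q\succ0$. Every eigenvalue $\omega$ of modulus one is then semisimple. Each such $\omega$ is treated separately, and we omit it from the notation.

Let the columns of $V\in\mathbb C^{p\times m}$ be an orthonormal basis of the eigenspace. The spectral projector onto it is a polynomial $\Pi=\sum_{k=0}^{p-1}\pi_kA^k$. The vector $\theta(t)=\omega^{-t}V^*\Pi x(t)$ has independent increments $\omega^{-t-1}V^*\Pi\xi(t)$, so
$$\mathbb E|\theta(t)|^2\le C(t+1),\qquad\mathbb E|\theta(t)-\theta(s)|^2\le C|t-s|.\tag{3}$$
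The remaining eigenvalues lie inside the unit circle. Hence
$$x(t)=\sum_\omega\omega^tV\theta(t)+x_{\rm s}(t),\qquad\mathbb E|x_{\rm s}(t)|^2\le C,\tag{4}$$
with $x_{\rm s}(t)$ real.

For $S\subseteq\mathcal V$, put
$$W(S)=\sum_{j\in S}W_j,\qquad M(S)=V^*W(S)\big(I+W(S)\big)^{-1}V.$$
Because $W(I+W)^{-1}=I-(I+W)^{-1}$, the matrix $M(S)$ increases with $S$ and satisfies $0\preceq M(S)\preceq I$. With eigenvalues ordered as $\lambda_1\ge\dots\ge\lambda_m$, define
$$r_l(i)=\min\big\{r\in\{1,2,\dots\}:\ \lambda_l\big(M(\mathcal B(i,r))\big)\ge r^{-2}\big\}.\tag{5}$$
Then $r_1(i)\le\dots\le r_m(i)$. If $\lambda_l(M(\mathcal V))>0$, then $r_l$ is finite at every node. Otherwise it is infinite at every node.

**Algorithm 1** Off-Line Loop Removal

For each $\omega$ and each $l$ with finite $r_l$:

1. Scan the nodes in nondecreasing order of $r_l$. Accept a node $c$ as a *center* if its *region* $S_c=\mathcal B(c,r_l(c))$ is disjoint from all earlier regions.
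2. In each region, choose a breadth-first *collection tree* rooted at the center.
3. Assign each node $i$ to the center $c(i)$ that minimizes $d(i,c)+r_l(c)$, breaking ties by a fixed order of the centers. If $i\ne c(i)$, its *supplier* is the next node on a shortest path to $c(i)$.

*Lemma 2:* A node and its supplier are assigned to the same center. Moreover,
$$d(i,c(i))+r_l(c(i))\le3r_l(i).\tag{6}$$

*Proof:* Moving from $i$ to its supplier lowers the cost of $c(i)$ by one and lowers no other cost by more than one. This gives the first claim. By step 1, $\mathcal B(i,r_l(i))$ meets a region $S_c$ with $r_l(c)\le r_l(i)$, possibly with $c=i$. This center has cost at most $3r_l(i)$. ■

Let $U_c$ be the orthogonal projector onto the span of $l$ leading eigenvectors of $M(S_c)$, and set
$$\Phi_c=U_cM(S_c)^+V^*\big(I+W(S_c)\big)^{-1}.$$
At a given node $i$, we write $U_l$ for $U_{c(i)}$. If $r_l$ is infinite, $U_l$ is any orthogonal projector of rank $l$. In all cases $U_m=I$.

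## IV. Distributed Algorithm for Tracking

### A. Distributed Algorithm

**Algorithm 2** Distributed Tracking

**Initialization:** Each node sets $\phi_l=0$ for all $\omega$ and $l$.

**Regional averaging:** For each $\omega$, $l$ and center $c$, put $r=r_l(c)$. For $a=0,1,\dots$, each $j\in S_c$ accumulates
$$\zeta_j=\frac1r\sum_{s=ar}^{ar+r-1}\omega^{-s}\sum_{k=0}^{p-1}\pi_kz_j(s+k),$$
which is complete at time $t_a=(a+1)r+p-2$. At time $t_a+r-h$, a node at depth $h\ge1$ of the collection tree sends its parent the sum of $\zeta_j$ and its children's messages. At time $t_a+r$, the center computes $\Phi_c\sum_{j\in S_c}\zeta_j$.

**Distribution:** A center assigned to itself stores its latest result as $\phi_l$. Every other node copies $\phi_l$ from its supplier, with a delay of one iteration.

**Output:** At time $t$, node $i$ puts $\tau_l=\min\{r_l(i),t+1\}$. It sets $\hat\theta_l=\phi_l$ if $\tau_l=r_l(i)$, and $\hat\theta_l=0$ otherwise. It then computes
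$$J=\sum_l\frac{U_l}{\tau_l},\qquad\hat\theta=J^{-1}\sum_l\frac{\hat\theta_l}{\tau_l},$$
$$\bar x=\operatorname{Re}\sum_\omega\omega^tV\hat\theta,\qquad\bar P=I+\operatorname{Re}\sum_\omega VJ^{-1}V^*,$$
$$\hat x_i(t)=(\bar P^{-1}+W_i)^{-1}\big(\bar P^{-1}\bar x+z_i(t)\big).$$

### B. Error Analysis

Fix $i$ and $t$. We first bound the error of Algorithm 2.

*Lemma 3:* $P_i(t)\preceq C(\bar P^{-1}+W_i)^{-1}$.

*Proof:* Consider one block of one region, and write $W=W(S_c)$ and $M=M(S_c)$. The sum $\sum_k\pi_kx(s+k)$ equals $\omega^sV\theta(s)$ plus a fixed combination of $\xi(s),\dots,\xi(s+p-2)$. Therefore
$$\sum_{j\in S_c}\zeta_j=W(V\bar\theta+\eta)+\eta',$$
where $\bar\theta$ is the average of $\theta(s)$ over the block. Here $\eta$ combines at most $r+p$ process noises, with coefficients of norm at most $C/r$. Likewise, $\eta'$ combines at most $r+p$ independent noises of covariance $W$, with scalar coefficients of modulus at most $C/r$. Thus $V^*(I+W)^{-1}\sum_j\zeta_j=M\bar\theta+e$, where
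$$\mathbb E\,ee^*\preceq\frac Cr\,V^*(I+W)^{-1}(W^2+W)(I+W)^{-1}V=\frac CrM.$$
The center's result is $U_c\bar\theta+U_cM^+e$. Since $\lambda_l(M)\ge r^{-2}$, the last term has second moment at most $(C/r)\operatorname{tr}(U_cM^+)\le Cr$.

The latest result held by node $i$ concerns times at most $3r+p+d(i,c)$ before $t$. By (6), this lag is at most $Cr_l(i)$. If no result has arrived, then $t\le Cr_l(i)$ and $\phi_l=0$. Applying (3) in these two cases, and in the case $\tau_l=t+1<r_l(i)$, shows that $e_l=\hat\theta_l-U_l\theta(t)$ satisfies $\mathbb E|e_l|^2\le C\tau_l$.

As $e_l$ lies in the range of $U_l$, we have $\mathbb E\,e_le_l^*\preceq C\tau_lU_l$. By the Cauchy–Schwarz inequality, $\hat\theta-\theta(t)=J^{-1}\sum_le_l/\tau_l$ has covariance at most $CJ^{-1}$. By (4), $\bar x-x(t)$ has covariance at most $C\bar P$.

Finally, $\bar x$ uses only measurements taken before time $t$, so its error is independent of $v_i(t)$. Hence
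$$P_i(t)\preceq(\bar P^{-1}+W_i)^{-1}(C\bar P^{-1}+W_i)(\bar P^{-1}+W_i)^{-1},$$
which gives the claim. ■

We next bound the optimal error from below. Let $P^-$ be the covariance (2) with $y_i(t)$ omitted from the data. All remaining data predate $t$. Thus $P^-\succeq Q$ if $t\ge1$, and $P^-=P_0$ if $t=0$. Consequently,
$$I\preceq CP^-,\qquad P_i^\star(t)=\big((P^-)^{-1}+W_i\big)^{-1}.\tag{7}$$

Let $Z_l$ be the orthogonal projector onto the span of eigenvectors number $l,\dots,m$ of $M(\mathcal B(i,\tau_l-1))$. Every unit vector $g$ in its range satisfies
$$g^*M(\mathcal B(i,\tau_l-1))\,g\le4/\tau_l^2.\tag{8}$$
This follows from (5) if $\tau_l\ge2$, and from $M\preceq I$ if $\tau_l=1$.

*Lemma 4:* $\tau_lVZ_lV^*\preceq CP^-$ for every $l$.

*Proof:* Take $g$ as in (8), and put $\tau=\tau_l$ and $W=W(\mathcal B(i,\tau-1))$. Split $Vg=f+h$, where $f=(I+W)^{-1}Vg$ and $h=Wf$. Then $|f|\le1$, and (8) gives
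$$|h|^2+f^*Wf=g^*V^*W(I+W)^{-1}Vg\le4/\tau^2.$$
Consider the perturbation
$$\delta x(s)=\omega^{s-t}\max\{0,\,1-(t-s)/\tau\}\,f.$$
Since $(\omega I-A)f=-(\omega I-A)h$, each $\delta\xi(s)$ has norm at most $C/\tau$, and at most $\tau$ of them are nonzero. Also $|\delta x(0)|\le1/\tau$, because $\tau\le t+1$.

Set $\delta v_j(s)=-H_j\delta x(s)$ for $s\le t-d(i,j)$, and zero otherwise. The data in (2) are then unchanged. The nonzero terms involve only nodes of $\mathcal B(i,\tau-1)$, so their energy is at most $\tau f^*Wf\le4/\tau$.

Lemma 1 now gives $ff^*\preceq(C/\tau)P^-$. By (7), the same bound holds for $hh^*$. Hence $\tau Vgg^*V^*\preceq CP^-$. Sum over an orthonormal basis of the range of $Z_l$. ■

The regions serving node $i$ were chosen by eigenvalues alone, so they may observe other directions than the sensors near $i$ do. The next lemma shows that together they are nevertheless adequate in every direction.

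*Lemma 5:* $J^{-1}\preceq C\sum_l\tau_lZ_l$.

*Proof:* We first show that
$$\|U_lZ_k\|\le6\tau_l/\tau_k\qquad(l<k).\tag{9}$$
This is trivial if $\tau_k\le3\tau_l$. Otherwise $\tau_l=r_l(i)$. By (6), the corresponding region $S_c$ lies in $\mathcal B(i,\tau_k-1)$ and satisfies $M(S_c)\succeq U_l/(9\tau_l^2)$. For a unit vector $g$ in the range of $Z_k$, (8) then gives $|U_lg|^2/(9\tau_l^2)\le4/\tau_k^2$. This proves (9).

Take any $q$ with $q^*Jq\le1$, so that $|U_lq|\le\sqrt{\tau_l}$ for all $l$. Define
$$q_m=q,\qquad g_l=Z_lq_l,\qquad q_{l-1}=q_l-g_l.$$
Since $Z_1=I$, we have $q=\sum_lg_l$.

For $l<m$, the projectors $U_l$ and $I-Z_{l+1}$ both have rank $l$. Therefore
$$\|(I-U_l)(I-Z_{l+1})\|=\|U_lZ_{l+1}\|,$$
both sides being the sine of the largest principal angle between their ranges. We have $q_l=(I-Z_{l+1})q_{l+1}=q-\sum_{k>l}Z_kq_k$, so (9) yields
$$|q_l|\le|U_lq_l|+|(I-U_l)q_l|\le\sqrt{\tau_l}+12\sum_{k>l}\frac{\tau_l}{\tau_k}|q_k|.$$
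The numbers $a_l=|q_l|/\sqrt{\tau_l}$ thus satisfy $a_m\le1$ and $a_l\le1+12\sum_{k>l}a_k$. Hence $a_l\le13^{m-l}$. For any vector $h$,
$$|h^*q|^2\le\Big(\sum_l|Z_lh|\,|q_l|\Big)^2\le C\sum_l\tau_l|Z_lh|^2.$$
The maximum of the left side over $q$ is $h^*J^{-1}h$. ■

Lemmas 4 and 5, together with (7), give $\bar P\preceq CP^-$. Lemma 3 and (7) then yield
$$P_i^\star(t)\preceq P_i(t)\preceq C(\bar P^{-1}+W_i)^{-1}\preceq C'P_i^\star(t),\tag{10}$$
where $C'$ also depends only on $(A,Q,P_0)$.

*Remark 1:* No detectability assumption was used. Inequality (10) also determines the optimal covariance at every node, up to constants, from the radii (5) and the projectors $U_l$. Our constants grow exponentially with $p$.

### C. Complexity Analysis

For each pair $(\omega,l)$, a link carries at most one collection message and one distribution message in each direction. Each lies in $\mathbb C^m$, so the message size is at most $\sum_\omega4m^2\le4p^2$.

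There are at most $p$ pairs $(\omega,l)$, and for each of them a node lies in at most one region. The node stores its tree links, a clock, its last $p$ inputs, and a bounded number of matrices, radii and accumulators. It needs at most two block sums per pair, because a completed sum waits at most $r$ iterations. The algorithm therefore has local complexity. With (10), this proves Theorem 1(a). ■

## V. Impossibility for All Other Systems

We first construct a pattern of loops that short linear messages cannot exploit. We then show that each remaining system is sensitive to the resulting delay.

### A. An Obstruction Caused by Loops

Let $\mathcal S$ be a subspace of $\mathbb R^\Omega$, with $\Omega$ finite. The *leverage* of $a\in\Omega$ is $\max\{f_a^2:f\in\mathcal S,\ |f|\le1\}$. It equals the $a$th diagonal entry of the orthogonal projector onto $\mathcal S$, so the leverages sum to $\dim\mathcal S$. The next lemma adapts [16, Th. 2] and its proof to a random subspace.

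*Lemma 6:* Let $\mathcal S$ be a random subspace of dimension at most $b$ that takes finitely many values, and let $\gamma>0$. There is a diagonal matrix $D$ with entries in $[0,1]$, at most $2b/\gamma$ of them different from $1$, such that every coordinate has expected leverage at most $\gamma$ in $D\mathcal S$.

*Proof:* Start from $D=I$ and visit the coordinates cyclically forever. Whenever the visited coordinate has expected leverage above $\gamma$, divide its entry by $\sqrt2$. This at most halves its leverage and decreases no other. A modified coordinate thus keeps expected leverage above $\gamma/2$, so at most $2b/\gamma$ coordinates are ever modified.

The matrices decrease to a limit $D$. A coordinate with limit entry zero has leverage zero. Any other coordinate is modified finitely often, so its expected leverage is at most $\gamma$ at all late visits. This bound passes to the limit, because $(Df)_a^2/|Df|^2$ is continuous in $D$ wherever $Df\ne0$. ■

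*Lemma 7:* Let $K\ge512$ be a power of two, and let $N=K^{39}/2$. There exist a set $\Omega$ of at most $2KN$ *sources*, at most $K^{99}$ *relays* $u$ with nonempty sets $\Omega_u\subseteq\Omega$, and at most $K^{131}$ *sinks*, each a set of relays, with the following properties.

1. The sets $\Omega_u$ of the relays of any sink cover at least $N$ sources.
2. Let $1\le b\le K$. For each relay $u$, let $\mathcal S_u\subseteq\mathbb R^\Omega$ be a subspace of dimension at most $b$ supported on $\Omega_u$. Then there are a sink and a vector $h$ such that $|h|^2\le400bN/K$ and $\mathbf 1-h\perp\mathcal S_u$ for every relay $u$ of that sink.

*Proof: Step 1 (Construction).* Put $\kappa=4\log_2K$. Of the $16^\kappa$ words of length $\kappa$ over $16$ letters, at most $2^\kappa16^{\kappa/2}=8^\kappa$ agree with a given word in $\kappa/2$ or more places. Choose words greedily and view them as sets of (place, letter) pairs. This gives subsets $I_1,\dots,I_K$ of a set of size $16\kappa$, each of size $\kappa$, with pairwise intersections smaller than $\kappa/2$.

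Let $\mathbb F$ be the field with $K^{35}$ elements, and let $z\cdot v\in\{0,1\}$ be the dot product in a fixed binary basis. The sources are the triples $(j,\chi,z)$ with *type* $j\in\{1,\dots,K\}$, $\chi\in\{0,1\}^{I_j}$ and $z\in\mathbb F\setminus\{0\}$. The relays are the pairs $(u,v)$ with $u\in\{0,1\}^{16\kappa}$ and $v\in\mathbb F\setminus\{0\}$. Put
$$\Omega_{u,v}=\{(j,u|_{I_j},z):\ 1\le j\le K,\ z\cdot v=1\}.$$

Fix an injection $\iota:\{0,1\}^\kappa\to\mathbb F$. A *candidate* is specified by a type $j_0$, a string $u^0$, and $\alpha,\beta\in\mathbb F$. Its $K^4$ members are the pairs $(u,v(u))$ in which $u$ agrees with $u^0$ outside $I_{j_0}$ and
$$v(u)=\alpha\,\iota(u|_{I_{j_0}})+\beta.$$
The sinks are the candidates with all $v(u)\ne0$. There are at most $K\cdot K^{60}\cdot K^{70}$ of them.

Each member of a sink has $K^{35}/2$ sources of type $j_0$, and these sets are disjoint. This proves property 1. For each other type, the members use at most $2^{\kappa/2}=K^2$ values of $\chi$. They therefore cover at most $K^{38}$ sources of types other than $j_0$.

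For property 2, put $\mathcal S_{u,0}=\{0\}$ and choose $j_0,u^0,\alpha,\beta$ independently and uniformly. Given $(j_0,u^0)$, the values $v(u)$ are uniform and pairwise independent. We index the members by $u$ alone.

*Step 2 (Different relays cannot cancel each other).* Condition on $(j_0,u^0)$. Apply Lemma 6 with $\gamma=K^{-31}$ to the subspace of a uniformly chosen member, with $\alpha,\beta$ still random. This gives a matrix $D$ that equals $1$ outside a set $X$ with $|X|\le2K^{32}$. Neither $D$ nor $X$ depends on $\alpha,\beta$.

Let $\Pi_u$ be the orthogonal projector onto $D\mathcal S_u$, and let $\bar\Pi=K^{-4}\sum_u\mathbb E\,\Pi_u$. Let $Y$ be the spectral projector of $\bar\Pi$ for its eigenvalues of size at least $K^{-10}$, and let $Y'=I-Y$. Since $Y\preceq K^{10}\bar\Pi$,
$$\operatorname{tr}Y\le K^{11},\qquad Y_{aa}\le K^{-21}\quad(a\in\Omega).$$

Let $\Delta_v$ be the diagonal projector onto the sources with $z\cdot v=1$. For uniform $v$, its diagonal entries are fair bits, and two of them are independent unless their sources share $z$. Each $z$ belongs to $K^5$ sources, and $Y_{aa'}^2\le Y_{aa}Y_{a'a'}$. In the Frobenius norm, therefore,
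$$\mathbb E\,\|Y(\Delta_v-\tfrac12I)Y\|_F^2=\frac14\sum_{a,a'\text{ sharing }z}Y_{aa'}^2\le\frac14K^{11}K^5K^{-21}=\frac14K^{-5}.$$
Except with probability $4/K$, it follows that $\|Y\Delta_{v(u)}Y\|\le3/4$ for all members. A vector $g\in D\mathcal S_u$ satisfies $g=\Delta_{v(u)}g$, and so in this event $|Y'g|^2\ge|g|^2/4$.

By pairwise independence,
$$\mathbb E\sum_{u\ne u'}\|\Pi_uY'\Pi_{u'}\|_F^2\le K^8\operatorname{tr}(\bar\Pi Y'\bar\Pi Y')\le K^8K^{-10}K=K^{-1}.$$
Except with probability $64/K$, the sum on the left is at most $1/64$. By the Cauchy–Schwarz inequality, all choices $g_u\in D\mathcal S_u$ then satisfy $\sum_{u\ne u'}|g_u^TY'g_{u'}|\le\frac18\sum_u|g_u|^2$.

When both events hold, every sum $F=\sum_uf_u$ with $f_u\in\mathcal S_u$ obeys
$$|F|^2\ge|Y'DF|^2\ge\frac18\sum_u|Df_u|^2\ge\frac18\sum_u\sum_{a\notin X}f_{u,a}^2.\tag{11}$$

*Step 3 (A relay cannot favor every type).* For each pair $(u,v)$, apply Lemma 6 to the fixed subspace $\mathcal S_{u,v}$ with $\gamma=K^{-32}/4$. This gives a matrix $D_{u,v}$ that equals $1$ outside a set $X_{u,v}$ of size at most $8K^{33}$.

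For a member $u$, let $\lambda_u$ be the total leverage of the coordinates of type $j_0$ in $D_u\mathcal S_u$. A uniformly chosen member is uniform over all pairs $(u,v)$ and independent of $j_0$. Since the leverages sum to at most $b$, we get $\mathbb E\sum_u\lambda_u\le bK^3$. Except with probability $1/8$,
$$\sum_u\lambda_u\le8bK^3.\tag{12}$$

The candidate fails to be a sink with probability at most $K^{-31}$. The four failure probabilities sum to less than one, so we may fix a sink for which (11) and (12) hold.

By the leverage bound, the coordinates in $X$ carry at most half of $|D_uf_u|^2$. Hence (11) gives
$$\sum_u|D_uf_u|^2\le16|F|^2.\tag{13}$$

*Step 4 (Conclusion).* Split $\mathbf 1^TF$ into three parts.

- The sources of types other than $j_0$ contribute at most $K^{19}|F|$.
- Each covered source of type $j_0$ belongs to a unique member $u$. Those that lie in the corresponding $X_u$ number at most $8K^{37}\le K^{38}$, and contribute at most $K^{19}|F|$.
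- On the remaining sources of member $u$, $F$ agrees with $D_uf_u$. By (12) and (13), they contribute at most $\sum_u\sqrt{K^{35}\lambda_u}\,|D_uf_u|\le\sqrt{128b}\,K^{19}|F|$.

Thus $\mathbf 1^TF\le14\sqrt b\,K^{19}|F|$ for all $F\in\sum_u\mathcal S_u$. Let $h$ be the orthogonal projection of $\mathbf 1$ onto this sum. Then $|h|^2=\mathbf 1^Th$, so $|h|^2\le196bK^{38}\le400bN/K$. ■

### B. Sensitivity to Delay

The next lemma provides a sensor that is blind to a growing trajectory. Old remote data reveal this trajectory, but slightly older data do not.

*Lemma 8:* Suppose that $Q$ is singular or $A$ is not Lyapunov stable. For every sufficiently large integer $\Gamma$, there is an integer $1\le\ell\le\Gamma^3$ with the following property. For each $1\le k\le2\ell+\Gamma$, there are $\sigma>0$ and $H_0\in\mathbb R^{p\times p}$ such that, for every $t\ge k+\ell$, some real trajectory $\delta x$ satisfies:

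1. $H_0\delta x(s)=0$ for all $s$, and the process energy is at most $C$.
2. With $t_0=t-k-\ell$,
$$\sum_{s<t_0}|\delta x(s)|^2\le\sigma^2\Gamma^{-10},\qquad\sum_{s\le t-k}|\delta x(s)|^2\le C\sigma^2\Gamma^5.$$
3. From measurements of $x(t-k)$ and of $H_0x(s)$, $s\le t$, with independent noises of covariance $\sigma^2I$, one can estimate $x(t)$ with mean squared error at most $C|\delta x(t)|^2/\Gamma$.

*Proof: Case 1: $Q$ is singular.* Put $\rho=\|A\|+2$. By reachability, the range of $Q$ is not invariant under $A$, and hence not under $(\rho I-A)^{-1}$. Choose $q$ in this range such that $g=(\rho I-A)^{-1}q$ lies outside it. Set
$$\ell=\Gamma,\qquad\sigma=\rho^{-k}\Gamma^{-1/2},\qquad H_0=I-gg^+,\qquad\delta x(s)=\rho^{s-t}g.$$
Then $\delta\xi(s)=\rho^{s-t}q$, and items 1 and 2 follow by summing geometric series.

Write $x=g\psi+H_0x$ with $\psi=g^+x$, and choose $a$ with $a^TQ=0$ and $a^Tg=1$. Then $a^Tx(s+1)=a^TAx(s)$ and $a^TAg=\rho$. Thus
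$$\psi(s+1)=\rho\psi(s)+a^TAH_0x(s)-a^TH_0x(s+1).$$
Run this recursion from time $t-k$ with measured values in place of the true ones. The resulting estimate of $x(t)$ has root mean squared error at most $C\sigma\rho^k=C\Gamma^{-1/2}$. Since $\delta x(t)=g$, item 3 holds.

*Case 2: $Q\succ0$.* If $A$ has an eigenvalue $\mu$ with $|\mu|>1$, let $g$ be an eigenvector and put $\rho=|\mu|=1+\epsilon$.

Otherwise, there is a Jordan chain $Ae_1=\omega e_1$, $Ae_2=\omega e_2+e_1$ with $|\omega|=1$. In that case put
$$\epsilon=\Gamma^{-2},\qquad\rho=1+\epsilon,\qquad\mu=\rho\omega,\qquad g=e_1+\epsilon\omega e_2,$$
so that $Ag=\mu g-\epsilon^2\omega^2e_2$.

If $\mu$ is real, take the vectors real and put $G=g$. Otherwise put $G=[\operatorname{Re}g,\operatorname{Im}g]$. For large $\Gamma$, the matrix $G$ has full column rank, $\|G\|,\|G^+\|\le C$, and
$$AG=\rho GO+E$$
with $O$ orthogonal. Here $E=0$ for an unstable eigenvalue, and $\|E\|\le C\epsilon^2$ for a Jordan chain.

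Let $\ell$ be the least integer with $\rho^{2\ell}\ge\Gamma$. Then $\ell\le\Gamma^3$. For a Jordan chain we also have $\ell\ge\Gamma$, hence $k\le3\ell$ and $\rho^{2(k+\ell)}\le C\Gamma^4$. In both situations,
$$k\|E\|\le C,\qquad\|E\|^2\rho^{2(k+\ell)}\le C\epsilon^2.\tag{14}$$

Take $\sigma=1$, $H_0=I-GG^+$, and a real unit vector $e$. Let $\delta x(s)=0$ for $s\le t_0$, and
$$\delta x(t_0+j)=\epsilon^{-1/2}(\rho^j-\rho^{-j})\,GO^je\qquad(j\ge0).$$
Then
$$\delta\xi(t_0+j)=\epsilon^{-1/2}\big[(\rho-\rho^{-1})\rho^{-j}GO^{j+1}e-(\rho^j-\rho^{-j})EO^je\big].$$
The process energy is at most $C+C\epsilon^{-2}\|E\|^2\rho^{2(k+\ell)}$, which is bounded by (14). This gives item 1. In item 2, the first sum is zero and the second is at most $C\epsilon^{-2}\rho^{2\ell}\le C\Gamma^5$.

Write $x=G\psi+H_0x$ with $\psi=G^+x$. Then
$$\psi(s+1)=(\rho O+G^+E)\psi(s)+G^+AH_0x(s)+G^+\xi(s).$$
Run this recursion from time $t-k$ with measured values, omitting $\xi$. Each step adds an independent error with bounded second moment. By (14), the mean squared error for $x(t)$ is at most
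$$C\sum_{j=0}^k(\rho+C\|E\|)^{2j}\le C\rho^{2k}/\epsilon.$$
Since $|\delta x(t)|^2\ge\Gamma\rho^{2k}/(C\epsilon)$, item 3 holds. ■

### C. Proof of Theorem 1(b)

Take a large $\Gamma$, the integer $\ell$ of Lemma 8, and a power of two $K\in[\Gamma^{10},2\Gamma^{10})$. Put
$$d_0=131\log_2K,\qquad L=\ell+2d_0,\qquad k=2L+1.$$
Then $k\le2\ell+\Gamma$, so Lemma 8 supplies $\sigma$ and $H_0$.

*The network.* Use the structure of Lemma 7. Create a node for each source, a node for each sink, and an edge $(u^-,u^+)$ for each relay $u$. We link $u^-$ to every source in $\Omega_u$, and $u^+$ to every sink that contains $u$.

To realize the links, give each endpoint a rooted tree with at most two children per node and with one leaf, at depth $d_0$, for each of its links. Join the two leaves of each link by a new path of length $\ell$. For connectivity, also join each source by a path of length $\ell$ to its own leaf of one further binary tree.

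The maximum degree is three. Moreover $k+\ell\le n\le\Gamma^{2700}$ for large $\Gamma$, and $n\to\infty$ with $\Gamma$.

Each source measures $x(t)$ with noise covariance $N\sigma^2I$. Each sink measures $H_0x(t)$ with noise covariance $\sigma^2I$. No other node has a sensor.

The distance from a source to $u^-$ is $L$ if the source is in $\Omega_u$. Otherwise it is at least $L+2\ell$, because a route must traverse at least two further paths. Call the part of the graph beyond the relay edges the *sink side*. Within it, the distance from $u^+$ to a sink is likewise $L$ if the sink contains $u$, and at least $L+2\ell$ otherwise.

*The optimal filter.* Fix $t\ge k+\ell$, and take $\delta x$ and $t_0$ from Lemma 8. Every sink has $N$ sources within distance $k$. The average of their measurements of $x(t-k)$ has noise covariance $\sigma^2I$. Hence every sink $i$ satisfies
$$\operatorname{tr}P_i^\star(t)\le C|\delta x(t)|^2/\Gamma.\tag{15}$$

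*Short messages.* Fix a linear algorithm with message size at most $\Gamma$. Call a message from $u^-$ to $u^+$ *critical* if it is sent at a time in $[t_0+L,\,t_0+L+\ell]$. Among the source measurements taken at time $t_0$ or later, it can depend only on those taken in $\Omega_u$ during $[t_0,t_0+\ell]$.

Suppose that the measurements of each source $a$ change by $q_a\delta x(s)$ during this interval, where $q\in\mathbb R^\Omega$. Each entry of a critical message then changes by $f^Tq$, for some $f$ supported on $\Omega_u$. Let $\mathcal S_u$ be the span of these vectors. Its dimension is at most $b=\Gamma(\ell+1)\le2\Gamma^4\le K$. Lemma 7 now provides a sink $i$ and a vector $h$.

Complete $\delta x$ to a perturbation by setting, at each source $a$,
$$\delta v_a(s)=\begin{cases}-\delta x(s),&s<t_0,\\-h_a\,\delta x(s),&t_0\le s\le t_0+\ell,\\0,&s>t_0+\ell,\end{cases}$$
and $\delta v_j=0$ at all other nodes. By Lemmas 7 and 8, the energy is at most
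$$C+2K\Gamma^{-10}+C\Gamma^5\cdot400b/K,$$
which is bounded independently of $\Gamma$.

We claim that $\hat x_i(t)$ is unchanged. The measurements on the sink side are unchanged, since $H_0\delta x=0$. A change can thus enter that side only through messages from some $u^-$ to $u^+$, and none of these changes before time $t_0+L$.

If $u$ does not belong to sink $i$, such a message needs at least $L+2\ell+1$ iterations to reach $i$ within the sink side. This is too late, since $t=t_0+2L+\ell+1$. If $u$ belongs to sink $i$, only the critical messages can both change and arrive in time. They are unchanged, because $q=\mathbf 1-h$ is orthogonal to $\mathcal S_u$. This proves the claim.

Lemma 1 gives $\operatorname{tr}P_i(t)\ge|\delta x(t)|^2/C$. With (15), we obtain $\operatorname{tr}P_i(t)\ge(\Gamma/C)\operatorname{tr}P_i^\star(t)$. Since $n^{1/3000}\le\Gamma^{0.9}$, the theorem follows for large $\Gamma$. ■

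## VI. Illustrative Examples

### A. Scalar Input Data

Let $A=Q=P_0=1$, and let $y_i(t)$ be $x(t)$ plus noise of variance $1/w_i$. Algorithm 2 then computes weighted averages over regions and time blocks. The radius (5) balances noise reduction against delay.

On a sufficiently large grid of fixed dimension $q$ with $w_i=w\le1$, this radius is of order $w^{-1/(q+2)}$. By (10), both the optimal error variance and that of Algorithm 2 are of this order for large $t$.

### B. Constant-Velocity Model

Let $A=\begin{bmatrix}1&1\\0&1\end{bmatrix}$ and $Q=I$. No eigenvalue lies outside the unit circle, yet Theorem 1(b) applies. The sensor of Lemma 8 in effect measures $\epsilon x_1-x_2$. It cannot see a motion whose velocity is $\epsilon$ times its position, and such a motion grows exponentially while requiring very little process noise.

### C. A Nilpotent System

Let $A=\begin{bmatrix}0&1\\0&0\end{bmatrix}$ and $Q=\operatorname{diag}\{0,1\}$. From time $2$ onward, the state consists of two consecutive samples of white noise. A node that measures $3x_1-x_2$ very accurately can propagate an old remote measurement to the present, but the error triples at each step. Theorem 1(b) applies, although $A^2=0$.

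## VII. Conclusion

We have characterized the reachable linear Gaussian systems for which linear algorithms with short messages are optimal up to a constant on all undirected networks. They are exactly the Lyapunov stable systems with full-rank process noise. For these, regional averaging on a bounded number of tree families suffices after an off-line design. For all others, some networks of degree three force a polynomial loss.

The lower bound has a small exponent and uses specially chosen sensors. It does not cover nonlinear coding, restricted sensor types, or restricted classes of graphs, and the corresponding classifications remain open here.
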